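\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{cond}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ra}{\mathcal{R}_{\mathrm{ante}}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}

\title{\bf The Price of Regret: Minimax Rates for Learning from Many Small Heterogeneous Sub-populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

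\begin{document}
\maketitle

\begin{abstract}
Min-max-regret (MMR) learning compares a predictor, on each sub-population, with the best predictor for that sub-population. The guarantee of Mo et al.\ for an unseen population needs every training sample to be large enough for its own fit. We determine how far many small samples can replace large ones. Consider linear regression with $p$ covariates, $K=p^b$ random populations and $n=p^a$ observations from each, where $0<a<1<a+b$ are fixed and $p\to\infty$. The populations have bounded fourth moments, and each has its own unknown covariance matrix with spectrum in $[1/\kappa,1]$, for a fixed $\kappa\ge2$. For the excess regret on all but a fixed fraction $\delta\le1/16$ of unseen populations, the minimax rate is, up to universal constants,
\[
\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{\frac{\log n}{\log(p/n)}}
\min\Big\{1,\ \frac{\sqrt\kappa\,\log(1/\delta)\log(p/n)}{\log K}\Big\}^2 .
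\]
It is attained in time linear in the size of the data. In this regime no estimator is consistent for MMR, whereas the worst-case risk and maximin explained variance criteria can be learned consistently. The same rate holds for logistic regression with Gaussian covariates and bounded signal. For Gaussian linear regression without a lower eigenvalue bound, the threshold is exact: no number of populations suffices if $n\le p$, and $K\gg p$ populations suffice if $n=p+1$.
\end{abstract}

\noindent{\it Keywords:} Generalizability; Hierarchical model; High-dimensional regression; Minimax lower bound; Minimax regret; Polynomial approximation.

\section{Introduction}

Data are often collected from many clinics, schools or devices, each of which contributes few records. The pooled sample can then be much larger than the number of covariates while every individual sample is much smaller. The sites differ in their covariate distributions, noise levels and covariate-response relationships, and the fitted model has to serve sites that contributed no data.

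Mo, Tang, Xue, Liu and Zhu \cite{mo} study such generalization through a robust hierarchical model, in which the populations are drawn from an unknown meta-distribution. They recommend the min-max-regret (MMR) criterion \cite{az}. Group distributionally robust optimization (GDRO) \cite{sagawa} can be dominated by the noisiest population, and maximin explained variance (MMV) \cite{mb} by the population with the weakest signal. MMR avoids both failures because it subtracts from each risk the within-population minimized risk (WMR).

The WMR has to be learned, and it is a separate unknown for every population. With $p$ covariates and $n$ observations per population, the bounds in \cite{mo} are informative only for $n\gg p$. For $n\le p$, least squares generically interpolates each sample. Every estimated WMR is then zero, and the empirical MMR \emph{is} the empirical GDRO. One may hope that this is a defect of the plug-in method. The target depends only on the meta-distribution, so no individual population needs to be estimated, and a large number $K$ of populations might make up for a small $n$.

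We determine the extent to which it does, in linear and logistic regression. We ask for a regret guarantee on all but a fraction $\delta$ of unseen populations.

\begin{enumerate}
\item \emph{The minimax rate.} Let $n$ and $K$ be fixed powers of $p$ with $n\ll p\ll nK$. Let the populations have bounded fourth moments and heterogeneous covariances with spectrum in $[1/\kappa,1]$, $\kappa\ge2$. Theorem~\ref{thm:main} gives the minimax excess regret in linear regression as $p\to\infty$, up to constants that depend on no parameter of the problem. Additional populations help, but only through the factor $(\log(p/n)/\log K)^2$. Theorem~\ref{thm:logit} gives the same rate for logistic regression with Gaussian covariates and bounded signal.
\item \emph{A separation of regret from risk.} In the same regime GDRO and MMV can be learned consistently (Proposition~\ref{prop:risk}). MMR cannot, whatever the degree of the polynomial $K=p^b$.
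\item \emph{An exact threshold.} For Gaussian linear regression with no lower bound on the eigenvalues, MMR cannot be learned from any number of populations if $n\le p$. It can be learned from $K\gg p$ populations if $n=p+1\to\infty$ (Theorem~\ref{thm:thr}).
\end{enumerate}

Section~\ref{sec:frame} gives the criterion, the method and the related literature. Sections~\ref{sec:lm} and~\ref{sec:glm} treat linear and logistic regression. Section~\ref{sec:sum} summarizes the results and their limits. All proofs are in Supplementary Materials A--D, which follow the main text.

\section{The MMR Framework with Small Samples}\label{sec:frame}

For a loss $\ell_\theta$ with $\theta\in\R^p$ and a population $\bP$, write $R^\dagger(\theta,\bP)=\E_\bP\ell_\theta(X,Y)$ for the risk and
\[
R(\theta,\bP)=R^\dagger(\theta,\bP)-\inf_\beta R^\dagger(\beta,\bP)
\]
for the regret. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|v\|_\Sigma^2=v\tp\Sigma v$.

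\subsection{Robust Hierarchical Model}

Populations $\bP^{(1)},\dots,\bP^{(K)}$ are drawn independently from a meta-distribution $\fM$ with support $\cP$. We observe $n$ independent data points from each. The ex-ante MMR objective of \cite{mo} is $\Ra(\theta)=\sup_{\bP\in\cP}R(\theta,\bP)$, with optimal value $\Ra^\star=\inf_\theta\Ra(\theta)$.

A part of $\cP$ with very small mass is unlikely to be sampled, so a finite-sample guarantee must exempt some populations or restrict $\fM$. We use the \textbf{excess ex-ante regret at level $\delta$},
\begin{equation}\label{eq:excess}
\cE_\delta(\theta)=\inf\Big\{\epsilon\ge0:\ \fM\big\{\bP:R(\theta,\bP)>\Ra^\star+\epsilon\big\}\le\delta\Big\}.
\end{equation}
Throughout, $0<\delta\le1/16$. If the testing meta-distribution has density at most $\Lambda$ with respect to $\fM$, the testing regret exceeds $\Ra^\star+\cE_\delta(\theta)$ with probability at most $\Lambda\delta$. For another criterion $F(\theta,\bP)$, we define $\cF^\star=\inf_\theta\sup_{\bP\in\cP}F(\theta,\bP)$ and $\cE^F_\delta$ in the same way. GDRO uses $F=R^\dagger$, and MMV uses $F(\theta,\bP)=R^\dagger(\theta,\bP)-R^\dagger(0,\bP)$.

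Mo et al.\ instead restrict $\fM$. Their Condition~3 bounds from below, for every $\theta$, the mass of the populations whose regret is close to $\Ra(\theta)$. Under that condition, with index $\alpha$, we have $\Ra(\theta)-\Ra^\star\le\cE_\delta(\theta)+O(\delta^{1/\alpha})$ for small $\delta$, so upper bounds on \eqref{eq:excess} carry over to their criterion. We do not impose the condition, and our lower bounds concern the model without it. With constants free of $p$, it already fails for regression coefficients that are uniform on the unit sphere.

\subsection{Weighted MMR}

With small samples we cannot tell which populations have large regret. We work instead with a weight that is large on those populations and has an unbiased estimate. The estimate may be very noisy for each population, because we only use its average over populations.

\begin{cond}[Weights with Resolution $\varepsilon$]\label{cond:w}
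The criterion $F$ is convex and differentiable in $\theta$, and $\cF^\star\in[-1,1]$ is attained in the ball $\Theta_0=\{\|\theta\|\le r_0\}$. For each $\theta\in\Theta_0$ and each level $\rho\in\{-1+i\varepsilon:0\le i\le\lceil2/\varepsilon\rceil\}$, there is a weight $\omega=\omega_{\theta,\rho}(\bP)$ such that, on $\cP$,
\begin{equation}\label{eq:w}
\omega\ge0;\qquad \omega\cdot\{F(\theta,\bP)-\rho-\varepsilon\}\ge-\varepsilon;\qquad
\omega\ge4/\delta\ \text{ if }\ F(\theta,\bP)\ge\rho+2\varepsilon .
\end{equation}
Moreover, $\|\omega\nabla F(\theta,\bP)\|\le C_g-1$ for a constant $C_g$.
\end{cond}

The weight need not approximate an indicator. It may grow rapidly above the level $\rho$, and this freedom lets us take it to be a polynomial of low degree in the moments of $\bP$.

\subsection{Relationships with Existing Results}

\paragraph{Generalization to Unseen Populations.}
Guarantees for most populations, measured by the risk, are studied in \cite{eastwood,dhs}. Criterion \eqref{eq:excess} is the regret version of the one used by Dwork, Hu and Shao \cite{dhs}. They count populations and, as in \cite{mo}, take each sample large enough for uniform convergence. For classification on a fixed list of distributions, Hanashiro, Shetty and Jaillet \cite{hsj} show that competing with each distribution's own optimal error raises the sample complexity. Our question is whether drawing more populations can remove a cost of this kind.

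\paragraph{Explained Variance in One Population.}
With known covariance, the explained variance can be estimated once $n\gg\sqrt p$ \cite{dicker}. Verzelen and Gassiat \cite{vg} show that an unrestricted unknown covariance makes this much harder. The closest work to ours is by Kong and Valiant \cite{kv}. They estimate the moments $s_j$ in \eqref{eq:s} below and combine them by polynomial approximation, with an error that decays geometrically in the number of estimable moments. They also prove lower bounds, for $\kappa=2$ and for unrestricted covariances, and treat a Gaussian logistic model. We take these moments from their work, and the geometric factor in our rate reflects the single-population phenomenon that they found. The new issues are the use of moments that no single sample can estimate, the choice of a predictor from them, and lower bounds that withstand $K=p^b$ samples.

\paragraph{Polynomial Methods.}
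Unbiased polynomial estimates and moment-matching priors are standard tools for functionals \cite{cl,wy} and for populations of scalar parameters \cite{tkv}. Estimation of a support from noisy draws is studied in \cite{bky}. The squared ratio in our rate has the same origin as the error bound for the Lanczos method \cite{kw}, namely the growth of a Chebyshev polynomial just outside its interval.

\subsection{Algorithm}

Let $w=\E_\fM[\omega_{\theta,\rho}(\bP)]$ and $g=\E_\fM[\omega_{\theta,\rho}(\bP)\nabla F(\theta,\bP)]$. The algorithm is a subgradient method for feasibility, in the manner of \cite{polyak}.

\medskip
\noindent\textbf{Algorithm 1 (Weighted MMR).} Go through the levels $\rho$ in increasing order. At each level set $\theta=0$, and repeat the following $\lfloor4r_0^2C_g^2/\varepsilon^2\rfloor+1$ times.
\begin{enumerate}
\item Compute estimates $\widehat w,\widehat g$ of $w,g$ from a fresh batch of populations.
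\item If $\widehat w\le3$, stop and return $\widehat\theta=\theta$.
\item Otherwise replace $\theta$ by the projection of $\theta-\varepsilon\widehat g/(2C_g^2)$ onto $\Theta_0$.
\end{enumerate}
If no level leads to a stop, return $0$.

\begin{prop}\label{prop:alg}
Assume Condition~\ref{cond:w}. If all the computed estimates satisfy $|\widehat w-w|\le1$ and $\|\widehat g-g\|\le\min\{1,\varepsilon/(4r_0)\}$, then $\cE^F_\delta(\widehat\theta)\le3\varepsilon$.
\end{prop}

It remains to find the smallest resolution $\varepsilon$ whose weights can be estimated from the data.

\section{MMR for Linear Regression}\label{sec:lm}

Let $\ell_\theta(X,Y)=(Y-X\tp\theta)^2$, $\Sigma=\E_\bP XX\tp$ and $\mu=\E_\bP XY$. No linear model is assumed. The regret is
\begin{equation}\label{eq:lm}
R(\theta,\bP)=\theta\tp\Sigma\theta-2\theta\tp\mu+\nu^2,\qquad \nu^2=\mu\tp\Sigma^{-1}\mu ,
\end{equation}
where $\nu^2$ is the within-population explained variance. GDRO replaces $\nu^2$ by $\E_\bP Y^2$, and MMV replaces it by zero.

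\begin{asm}\label{asm:lm}
Every $\bP\in\cP$ satisfies $\kappa^{-1}I\preceq\Sigma\preceq I$, $\E_\bP Y^2\le1$, $\E_\bP Y^4\le M$, and $\E_\bP(v\tp X)^4\le M\|v\|^4$ for all $v$. Here $\kappa\ge2$ and $M\ge3$.
\end{asm}

\subsection{Minimax Rate}

We hold $(a,b,\kappa,\delta,M)$ fixed and known, and consider the regime
\begin{equation}\label{eq:regime}
n=\lfloor p^a\rfloor,\qquad K=\lfloor p^b\rfloor,\qquad 0<a<1<a+b,\qquad p\to\infty .
\end{equation}
Thus each sample is smaller than the dimension and the pooled sample is larger. Define
\begin{equation}\label{eq:rate}
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\fr=q^{a/(1-a)}\min\Big\{1,\ \frac{\sqrt\kappa\,(1-a)\log(1/\delta)}{b}\Big\}^2 .
\end{equation}

\begin{thm}[Minimax Excess Ex-Ante Regret]\label{thm:main}
There are universal constants $0<c<C<\infty$ such that the following hold in regime \eqref{eq:regime}, with suprema over all $\fM$ satisfying Assumption~\ref{asm:lm}.
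\begin{enumerate}
\item[(a)] Algorithm 1, with the weights and estimates of Supplementary Material B, uses $O(nKp)$ operations and satisfies
$\sup_\fM\Pr\{\cE_\delta(\widehat\theta)>C\fr\}\to0$.
\item[(b)] With the infimum over all estimators,
$\liminf_{p\to\infty}\inf_{\widehat\theta}\sup_\fM\Pr\{\cE_\delta(\widehat\theta)\ge c\fr\}\ge1/2$.
This remains true if all populations are required to be Gaussian.
\end{enumerate}
\end{thm}

The first factor of $\fr$ depends on the size of each sample. It is the error bound of conjugate gradients after $\log n/\log(p/n)$ steps. The second factor measures what additional populations contribute. Once $nK\gg p$, they improve the rate by at most a constant until $\log K$ reaches $\sqrt\kappa\log(1/\delta)\log(p/n)$. Beyond that point, dividing the error by a large factor $D$ requires raising $K$ to a power of order $\sqrt D$.

Both bounds come from the spectral moments
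\begin{equation}\label{eq:s}
s_j=\mu\tp\Sigma^j\mu,\qquad\text{with exponents}\qquad \gamma_j=(j+1)(1-a)-a .
\end{equation}
One sample gives an unbiased estimate of $s_j$ with second moment $O(1+p^{\gamma_j})$. The moments with $\gamma_j\le0$ determine $\nu^2$ up to an error of order $q^{a/(1-a)}$. A product of higher moments can be averaged over populations if its exponents sum to less than about $b$. For (a), we build weights from such products only. For (b), we construct two meta-distributions under which such products have equal means, and show that the data contain essentially no other information.

\subsection{Comparisons of Robust Methods}

\begin{prop}\label{prop:risk}
Assume \eqref{eq:regime} and Assumption~\ref{asm:lm}, and let $F$ be the GDRO or MMV criterion. For every fixed $\epsilon>0$ there is an estimator with $\sup_\fM\Pr\{\cE^F_\delta(\widehat\theta)>\epsilon\}\to0$. The same holds for MMR if $a\ge1/2$ and all populations have $\Sigma=I$.
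\end{prop}

In contrast, $\fr$ does not tend to zero with $p$. Subtracting the WMR, which protects MMR against degeneration, therefore has a statistical cost that the other two criteria do not pay. For $a\ge1/2$ this cost is due to the unknown, heterogeneous covariances.

\subsection{Exact Threshold for Arbitrary Covariances}

We now remove the lower bound on the eigenvalues.

\begin{thm}[Threshold at $n=p+1$]\label{thm:thr}
Take suprema over all $\fM$ supported on centered Gaussian populations with $0\prec\Sigma\preceq I$ and $\E_\bP Y^2\le1$.
\begin{enumerate}
\item[(a)] If $p\ge2$ and $n\le p$, then $\inf_{\widehat\theta}\sup_\fM\Pr\{\cE_\delta(\widehat\theta)\ge1/10\}\ge1/2$ for every $K$.
\item[(b)] If $n\ge p+1$, $p\to\infty$ and $K/p\to\infty$, then for all fixed $\epsilon,\delta>0$ there is an estimator with $\sup_\fM\Pr\{\cE_\delta(\widehat\theta)>\epsilon\}\to0$.
\end{enumerate}
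\end{thm}

At $n=p+1$ each sample has one residual degree of freedom, which gives a very noisy estimate of its WMR. Averaging suitable functions of these residuals across populations is nevertheless enough. We make no claim about the computing time in (b).

\section{MMR for Logistic Regression}\label{sec:glm}

Let $Y\in\{0,1\}$ and $\ell_\theta(X,Y)=\cA(X\tp\theta)-YX\tp\theta$, where $\cA(x)=\log(1+e^x)$. The logistic model may be misspecified.

\begin{asm}\label{asm:logit}
Under every $\bP\in\cP$, $X\sim\cN(0,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq I$, where $\kappa\ge2$. The risk has a minimizer $\beta$, and $\|\beta\|_\Sigma\le1$.
\end{asm}

\begin{thm}[Logistic Regression]\label{thm:logit}
In regime \eqref{eq:regime}, the upper and lower bounds of Theorem~\ref{thm:main} hold for logistic regression, with the same rate $\fr$ and with Assumption~\ref{asm:logit} in place of Assumption~\ref{asm:lm}. So does the GDRO statement of Proposition~\ref{prop:risk}.
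\end{thm}

The reason is that, under Assumption~\ref{asm:logit}, the logistic WMR is a bi-Lipschitz function of $\mu\tp\Sigma^{-1}\mu$. We prove the results for the two models together.

\section{Summary}\label{sec:sum}

We have found the rate at which additional populations compensate for small samples in ex-ante MMR, for linear regression and Gaussian-design logistic regression in regime \eqref{eq:regime}. Worst-case risk can be learned as soon as the pooled sample is large. Worst-case regret keeps a positive error for every polynomial number of populations.

The constants $c$ and $C$ are universal. However, the value of $p$ from which the bounds apply and the constant in the running time depend on $(a,b,\kappa,\delta,M)$ and may be very large, so Algorithm 1 is not yet a practical procedure. We have not determined the rate for superpolynomial $K$, for $n$ proportional to $p$ with bounded $\kappa$, or for logistic regression with non-Gaussian covariates.

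\appendix
\section*{Supplementary Material}

We write $\lesssim$ for an inequality up to a constant that may depend on the fixed parameters, but not on $p$ or $\fM$. The Chebyshev polynomial of degree $m$ is $T_m$. Put
\[
J=\lfloor a/(1-a)\rfloor,\qquad B=\lceil\sqrt\kappa\rceil .
\]
For $\kappa\ge2$, the quantity $\log(1/q)=2\operatorname{artanh}(\kappa^{-1/2})$ lies in $[2/\sqrt\kappa,\,2.5/\sqrt\kappa]$. Hence
\begin{equation}\label{eq:q}
q\ge1/6,\qquad q^B\le e^{-2},\qquad q^{B+1}\ge e^{-7}.
\end{equation}

\section{Proof of Proposition~\ref{prop:alg}}

Let $\theta^\star\in\Theta_0$ attain $\cF^\star$. Consider a level $\rho\ge\cF^\star$ and an iteration that does not stop, so that $w\ge2$. By convexity and \eqref{eq:w},
\[
\langle g,\theta-\theta^\star\rangle\ge\E_\fM\big[\omega\{F(\theta,\bP)-F(\theta^\star,\bP)\}\big]
\ge\E_\fM\big[\omega\{F(\theta,\bP)-\rho\}\big]\ge-\varepsilon+\varepsilon w\ge\varepsilon .
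\]
Thus $\langle\widehat g,\theta-\theta^\star\rangle\ge\varepsilon/2$, while $\|\widehat g\|\le C_g$. The update decreases $\|\theta-\theta^\star\|^2$ by at least $\varepsilon^2/(4C_g^2)$. The initial value is at most $r_0^2$, so the algorithm stops within the allotted iterations.

It therefore stops at some level $\widehat\rho\le\cF^\star+\varepsilon$. At that moment $w\le4$. Markov's inequality and \eqref{eq:w} give $\fM\{F(\widehat\theta,\bP)\ge\widehat\rho+2\varepsilon\}\le\delta$. \qed

\section{Proofs of the Upper Bounds}

Assumption~\ref{asm:logit} implies the moment bounds of Assumption~\ref{asm:lm} with $M=3$. In both models we write $\nu^2=\mu\tp\Sigma^{-1}\mu$, so that $\|\mu\|^2\le\nu^2\le\E_\bP Y^2\le1$.

\subsection{A Common Form of the Regret}

\begin{lem}\label{lem:form}
In both models,
$R(\theta,\bP)=\Psi(\theta\tp\Sigma\theta,\theta\tp\mu)+\Phi(\nu^2)$,
where $\Psi$ is a fixed continuous function and $\Phi:\R\to\R$ is a fixed function with difference quotients in $[1,3]$. For each criterion in Theorems~\ref{thm:main} and~\ref{thm:logit} and Proposition~\ref{prop:risk}, $\cF^\star$ lies in $[-1,1]$ and is attained in the ball of radius $r_0=6\sqrt\kappa$.
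\end{lem}

\begin{proof}
In linear regression, \eqref{eq:lm} gives $\Psi(x,y)=x-2y$ and $\Phi(v)=v$. Each of the three criteria is at least $-1$ everywhere and at most $1$ at $\theta=0$. If the worst-case value at $\theta$ is no larger than that at $0$, then $R(\theta,\bP)\le1$ on $\cP$. This gives $\|\theta\|_\Sigma\le1+\nu\le2$.

In logistic regression, let $\mathsf A(s)=\E\cA(sZ)$ with $Z\sim\cN(0,1)$. Then $R^\dagger(\theta,\bP)=\mathsf A(\|\theta\|_\Sigma)-\theta\tp\mu$, which defines $\Psi$. The WMR is $-\Phi(\nu^2)$, where $\Phi(v)=\sup_{s\ge0}\{s\sqrt v-\mathsf A(s)\}$. By Stein's identity, $\mathsf A'(s)=s\,\E\cA''(sZ)$. Since $(1-x^2/4)/4\le\cA''(x)\le1/4$, we have $\E\cA''(sZ)\in[3/16,1/4]$ for $s\le1$.

The maximizer $s=\|\beta\|_\Sigma$ solves $\mathsf A'(s)=\nu$. Since $\mathsf A'$ is increasing, the condition on $\beta$ in Assumption~\ref{asm:logit} is equivalent to
\[
\nu\le c_0:=\mathsf A'(1)=\E\cA''(Z)\in[3/16,1/4].
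\]
On $(0,c_0^2]$ we get $\Phi'(v)=s/(2\sqrt v)=1/\{2\E\cA''(sZ)\}\in[2,3]$. Outside $[0,c_0^2]$, redefine $\Phi$ to be continuous with slope $2$.

Both logistic criteria are nonnegative, $R^\dagger(0,\bP)=\log2$, and $R(0,\bP)=\Phi(\nu^2)-\Phi(0)\le3/16$. So a $\theta$ that is at least as good as $0$ has $R^\dagger(\theta,\bP)\le\log2+3/16$. On the other hand, $\cA(x)\ge\max(x,0)$ gives $R^\dagger(\theta,\bP)\ge\{(2\pi)^{-1/2}-1/4\}\|\theta\|_\Sigma$. Hence $\|\theta\|_\Sigma\le6$.

In all cases $\|\theta\|\le\sqrt\kappa\|\theta\|_\Sigma\le r_0$. The minimum is attained because the worst-case criterion is finite and convex, hence continuous.
\end{proof}

\subsection{Spectral Moments}

Split one sample into a fixed number of blocks of size $n'$, with $n'$ of order $n$. Let $\widehat\mu_i$ and $\widehat\Sigma_i$ be the averages of $XY$ and $XX\tp$ over block $i$. The following is a split-sample version of the estimate in \cite{kv}.

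\begin{lem}\label{lem:mom}
The statistic $\widehat s_j=\widehat\mu_{j+1}\tp\widehat\Sigma_j\cdots\widehat\Sigma_1\widehat\mu_0$ satisfies $\E_\bP\widehat s_j=s_j$ and $\E_\bP\widehat s_j^{\,2}\lesssim1+p^{\gamma_j}$.
\end{lem}

\begin{proof}
Unbiasedness follows from the independence of the blocks. By the fourth-moment bounds and Cauchy--Schwarz, for fixed $v$,
\[
\E\widehat\mu_i\widehat\mu_i\tp\preceq\mu\mu\tp+\frac M{n'}I,\qquad
\E\widehat\Sigma_ivv\tp\widehat\Sigma_i\preceq\Sigma vv\tp\Sigma+\frac M{n'}\|v\|^2I .
\]
Let $V_i$ be the second-moment matrix of $\widehat\Sigma_i\cdots\widehat\Sigma_1\widehat\mu_0$. Then $\tr V_0\le1+Mp/n'$, $\|V_0\|\le1+M/n'$, and
\[
\tr V_i\le(1+Mp/n')\tr V_{i-1},\qquad \|V_i\|\le\|V_{i-1}\|+(M/n')\tr V_{i-1}.
\]
So $\tr V_j\lesssim(p/n)^{j+1}$ and $\|V_j\|\lesssim1+(p/n)^j/n$. Finally,
$\E\widehat s_j^{\,2}\le\|V_j\|+(M/n')\tr V_j\lesssim1+(p/n)^{j+1}/n$.
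\end{proof}

Let $x(\lambda)=(\kappa+1-2\kappa\lambda)/(\kappa-1)$, which maps $[1/\kappa,1]$ onto $[-1,1]$ and has $x(0)=(q+q^{-1})/2$. The polynomial $P_j(\lambda)=T_j(x(\lambda))/T_j(x(0))$ satisfies $P_j(0)=1$, and $|P_j|\le2q^j$ on $[1/\kappa,1]$. Therefore
\[
L_j=\mu\tp\Sigma^{-1}\{I-P_j(\Sigma)\}\mu
\]
is a fixed linear combination of $s_0,\dots,s_{j-1}$, and $|\nu^2-L_j|\le2q^j$. Put
\[
E_0=2q^J,\qquad D_i=L_{J+iB}-L_{J+(i-1)B}\quad(i\ge1).
\]
By \eqref{eq:q}, $|D_i|\le(1+e^2)e^{-2i}E_0$. Hence
\begin{equation}\label{eq:D}
\nu^2=L_J+\sum_{i\ge1}D_i,\qquad|\nu^2-L_J|\le E_0,\qquad\sum_{i\ge1}e^i|D_i|\le5E_0 .
\end{equation}
For $i\ge0$ we have $\gamma_{J+iB-1}\le iB(1-a)$. Lemma~\ref{lem:mom} thus gives unbiased estimates with
\begin{equation}\label{eq:cost}
\E_\bP\widehat L_J^2\lesssim1,\qquad\E_\bP\widehat D_i^2\lesssim p^{iB(1-a)} .
\end{equation}
Accordingly, give the variable $D_i$ the \emph{cost} $i$, and give $\theta\tp\Sigma\theta$, $\theta\tp\mu$ and $L_J$ the cost $0$. The cost of a monomial is the sum of the costs of its factors, counted with multiplicity.

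\subsection{Construction of the Weights}

\begin{lem}\label{lem:weight}
For every integer $N\ge0$, Condition~\ref{cond:w} holds for $F=R$ with a resolution
\[
\varepsilon\le C'E_0\min\{1,\log(1/\delta)/(N+1)\}^2,
\]
where $C'$ is universal. The weights are polynomials in $\theta\tp\Sigma\theta,\theta\tp\mu,L_J,D_1,\dots,D_N$ whose monomials have cost at most $N$. These polynomials, $\varepsilon$ and $C_g$ do not depend on $p$ or $\fM$.
\end{lem}

\begin{proof}
\emph{Step 1: reduction.} Let $l=4\log(1/\delta)\ge11$ and $m=\lfloor N/3\rfloor$. Set $\varepsilon=3\varepsilon_0$, where
\[
\varepsilon_0=3E_0\quad\text{if }m<l,\qquad\qquad\varepsilon_0=2E_0\{\cosh(l/m)-1\}\quad\text{if }m\ge l .
\]
In the first case $N+1\le4l$. In the second, $E_0l^2/m^2\le\varepsilon_0\le2E_0l^2/m^2$ and $m\ge(N+1)/4$. This gives the stated bound on $\varepsilon$.

Put $\tau=\Phi^{-1}\big(\rho+\varepsilon-\Psi(\theta\tp\Sigma\theta,\theta\tp\mu)\big)$, $u=\nu^2-\tau$ and $u_0=L_J-\tau$. Then $|u-u_0|\le E_0$, and $R(\theta,\bP)-\rho-\varepsilon$ equals $u$ times a number in $[1,3]$. So \eqref{eq:w} follows from
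\begin{equation}\label{eq:w0}
\omega\ge0;\qquad\omega u\ge-\varepsilon_0;\qquad\omega\ge4/\delta\ \text{ if }\ u\ge\varepsilon_0 .
\end{equation}
We first find $\omega^\circ$ satisfying \eqref{eq:w0} with the stronger bound $\omega^\circ u\ge-\varepsilon_0/2$. It will be a polynomial of cost at most $N$ in the $D_i$, with coefficients that are continuous in $u_0$.

Let $\chi_0,\chi_1:\R\to[0,1]$ be continuous. Take $\chi_0=1$ on $[-E_0,2E_0]$ and $\chi_0=0$ outside $[-2E_0,3E_0]$. Take $\chi_1=0$ on $(-\infty,E_0]$ and $\chi_1=1$ on $[2E_0,\infty)$. If $m<l$, then $\omega^\circ=(4/\delta)\chi_1(u_0)$ works, because it vanishes for $u<0$ and equals $4/\delta$ for $u\ge3E_0$. In Steps 2--4 we assume $m\ge l$.

\emph{Step 2: a one-sided polynomial.} Let
\[
W(z)=\frac{T_m\{1+z/(2E_0)\}-1}{m^2z/(2E_0)} .
\]
On $[-4E_0,0]$ we have $W\ge0$ and $|z|W(z)\le4E_0/m^2$. The derivatives of $T_m$ at $1$ are nonnegative, so $W$ has nonnegative coefficients. Hence $W$ is positive and increasing on $[0,\infty)$, and
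\begin{equation}\label{eq:Wbd}
|W(z)|\le W(8E_0)\le10^m/(4m^2)\qquad\text{for complex }|z|\le8E_0 .
\end{equation}
Using $\cosh l-1\ge e^l/4$, $l^2\le16/\delta$ and $\delta\le1/16$, we also get
\[
W(\varepsilon_0)\ge(\cosh l-1)/l^2\ge\delta^{-3}/64\ge4/\delta .
\]

\emph{Step 3: truncation by cost.} Expand
\[
W\Big(u_0+\sum_{i\ge1}\zeta^iD_i\Big)=\sum_{d\ge0}W_d\,\zeta^d .
\]
Each $W_d$ is a polynomial in $u_0,D_1,\dots,D_d$ whose monomials have cost $d$. Suppose $|u_0|\le3E_0$. By \eqref{eq:D}, \eqref{eq:Wbd} and Cauchy's estimate on $|\zeta|=e$, we have $|W_d|\le e^{-d}10^m/(4m^2)$. At $\zeta=1$ the series equals $W(u)$. Since $N\ge3m$, its tail beyond $d=N$ is at most $1/(4m^2)$ in absolute value. Therefore $\widetilde W=\sum_{d\le N}W_d+1/(4m^2)$ satisfies
\[
W(u)\le\widetilde W\le W(u)+1/(2m^2).
\]

\emph{Step 4: verification.} Set $\omega^\circ=\chi_0(u_0)\widetilde W+(4/\delta)\chi_1(u_0)$. Where $\chi_0(u_0)>0$ we have $|u_0|\le3E_0$ and $u\ge-3E_0$, so $\omega^\circ\ge0$. If $u<0$, then $\chi_1(u_0)=0$ and
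\[
\omega^\circ|u|\le4E_0/m^2+3E_0/(2m^2)\le\varepsilon_0/2 .
\]
If $u\ge\varepsilon_0$, then $u_0\ge-E_0$. So either $\chi_1(u_0)=1$, or $\chi_0(u_0)=1$ and $\widetilde W\ge W(\varepsilon_0)$. In both cases $\omega^\circ\ge4/\delta$.

\emph{Step 5: polynomial coefficients.} The coefficients of $\omega^\circ$ are continuous functions of $(\theta\tp\Sigma\theta,\theta\tp\mu,L_J)$, which ranges in a compact box that does not depend on $p$. The $|D_i|$ are bounded, and $|u|\le\bar u$ for a constant $\bar u$. Approximate the coefficients by polynomials, using Weierstrass' theorem, and add a small constant. This gives a polynomial $\omega$ of cost at most $N$ with $0\le\omega-\omega^\circ\le\varepsilon_0/(2\bar u)$, and it satisfies \eqref{eq:w0}. Finally, $\omega$ and $\|\nabla R\|$ are bounded on $\Theta_0\times\cP$ by constants, which gives $C_g$.
\end{proof}

\subsection{Proof of the Upper Bounds in Theorems~\ref{thm:main} and~\ref{thm:logit}}

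Let $N\ge0$ be the largest integer with $NB(1-a)<a+b-1$, and take the weights of Lemma~\ref{lem:weight}. Algorithm 1 makes a number of iterations that does not depend on $p$. Divide the populations equally among them.

Within each sample, estimate every factor of a monomial of $\omega$ on its own blocks, and multiply these estimates. The number of blocks needed does not depend on $p$. The empirical versions of $\theta\tp\Sigma\theta$ and $\theta\tp\mu$ have bounded second moments. By \eqref{eq:cost}, summing over the monomials gives an unbiased $\widehat\omega$ with $\E_\bP\widehat\omega^2\lesssim p^{NB(1-a)}$. On one further block, let $\widehat\nabla$ be the average gradient of the loss. It is unbiased for $\nabla R(\theta,\bP)$, and $\E_\bP\|\widehat\nabla\|^2\lesssim p/n$.

Let $\widehat w$ and $\widehat g$ be the batch averages of $\widehat\omega$ and $\widehat\omega\widehat\nabla$. Given the earlier batches they are unbiased, and
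\[
\E|\widehat w-w|^2+\E\|\widehat g-g\|^2\lesssim p^{NB(1-a)+(1-a)-b}\to0 .
\]
By Chebyshev's inequality and Proposition~\ref{prop:alg}, $\cE_\delta(\widehat\theta)\le3\varepsilon$ with probability tending to one, uniformly in $\fM$.

Maximality of $N$ gives $(N+2)B(1-a)\ge b$, so $N+1\ge b/\{4\sqrt\kappa(1-a)\}$. Also $E_0\le12q^{a/(1-a)}$ by \eqref{eq:q}. Thus $3\varepsilon\le C\fr$ with $C$ universal. Each sample is used in a bounded number of matrix-vector products, and each product takes $O(np)$ operations. \qed

\subsection{Proof of Proposition~\ref{prop:risk} and Its Logistic Version}

In each case $F$ is a fixed continuous function of $\theta\tp\Sigma\theta$, $\theta\tp\mu$ and at most one further bounded variable. That variable is $\E_\bP Y^2$ for linear GDRO, and $\nu^2=s_0$ for MMR with $\Sigma=I$. All of these variables have unbiased estimates with bounded second moments. For $s_0$ this uses $\gamma_0=1-2a\le0$.

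Take $\varepsilon=\epsilon/3$ and $\omega^\circ=(4/\delta)\min\{1,(F-\rho-\varepsilon)_+/\varepsilon\}$. Approximating it from above as in Step 5 gives polynomial weights satisfying \eqref{eq:w}. The preceding proof now applies with $N=0$. \qed

\section{Proofs of the Lower Bounds in Theorems~\ref{thm:main} and~\ref{thm:logit}}

Fix
\[
j=J+B,\qquad m=\max\{1,\lfloor2b/\gamma_j\rfloor\},\qquad
\sqrt\eta=\min\Big\{\frac12,\frac{\log(1/(8\delta))}{3m}\Big\}.
\]
Then $\gamma_j>B(1-a)\ge\sqrt\kappa(1-a)$ and $(m+1)\gamma_j/2>b$. We also have $\log(1/(8\delta))\ge\frac14\log(1/\delta)$ and $1/m\ge\min\{1,\gamma_j/(2b)\}$. Together with \eqref{eq:q}, these give a universal $c'>0$ such that
\begin{equation}\label{eq:eta}
\eta\,q^{j+1}\ge c'\fr .
\end{equation}

\subsection{A One-Parameter Family of Populations}

\begin{lem}\label{lem:delta}
There are $d=d(\kappa,j)$, points $\lambda_1,\dots,\lambda_d\in(1/\kappa,1)$ and reals $\Delta_1,\dots,\Delta_d$ such that $\sum_l\Delta_l(1-\lambda_l)^i=0$ for $0\le i<j$, and
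\[
\sum_l\frac{|\Delta_l|}{1-\lambda_l}\le\frac12,\qquad\sum_l\frac{|\Delta_l|}{\lambda_l}\le\frac12,\qquad\sum_l\frac{\Delta_l}{\lambda_l}\ge\frac{q^{j+1}}8 .
\]
\end{lem}

\begin{proof}
Let $\lambda(\phi)=\{\kappa+1-(\kappa-1)\cos\phi\}/(2\kappa)$. For $d>j$, set $\phi_l=\pi(l-\frac12)/d$ and
\[
\lambda_l=\lambda(\phi_l),\qquad\Delta_l=\frac{(1-\lambda_l)\cos\{(j+1)\phi_l\}}{4d\sqrt\kappa}.
\]
On these nodes, $\cos\{(j+1)\phi\}$ is orthogonal to all polynomials in $\cos\phi$ of degree at most $j$. This gives the vanishing moments. It also gives $\sum_l\Delta_l/\lambda_l=(4d\sqrt\kappa)^{-1}\sum_l\cos\{(j+1)\phi_l\}/\lambda_l$. The first inequality is immediate.

The Poisson kernel expansion is $1/\lambda(\phi)=\sqrt\kappa\,(1+2\sum_{i\ge1}q^i\cos i\phi)$. By convergence of Riemann sums, as $d\to\infty$ the second sum has upper limit at most $1/4$ and the third tends to $q^{j+1}/4$. Take $d$ large.
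\end{proof}

For $t\in[-1,1]$ let $w_l(t)=|\Delta_l|+t\Delta_l\in[0,2|\Delta_l|]$. For $d<l\le p-1$ put $\lambda_l=1$ and $w_l=0$. Given an orthogonal matrix $O$ of order $p-1$, define $(X',Y')$ by
\[
Y'\sim\cN(0,1),\qquad X'=O\xi,\qquad\xi_l\mid Y'\sim\cN\big(\sqrt{w_l(t)}\,Y',\lambda_l\big)\ \text{ independently}.
\]
Write $\sqrt w$ for the vector with entries $\sqrt{w_l(t)}$. Then $\mu':=\E X'Y'=O\sqrt w$, and $X'$ has covariance $\Sigma'=O\{\operatorname{diag}(\lambda)+\sqrt w\sqrt w\tp\}O\tp$. Since $\sum_{l\le d}w_l/(1-\lambda_l)\le1$, Cauchy--Schwarz gives $\sqrt w\sqrt w\tp\preceq I-\operatorname{diag}(\lambda)$. Hence $\kappa^{-1}I\preceq\Sigma'\preceq I$. By the Sherman--Morrison formula,
\[
v(t):={\mu'}\tp(\Sigma')^{-1}\mu'=\frac{h(t)}{1+h(t)},\qquad h(t)=\sum_l\frac{w_l(t)}{\lambda_l}\in[0,1].
\]
So $v$ is increasing, takes values in $[0,1/2]$, and satisfies
\begin{equation}\label{eq:vgap}
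v(1)-v(1-2\eta)\ge\eta\,q^{j+1}/16 .
\end{equation}

Add an independent $X_1\sim\cN(0,1)$. For a sign $\varsigma$, set $X=(X_1,X')$ and $\widetilde Y=(\varsigma X_1+Y')/\sqrt2$. In linear regression take $Y=\widetilde Y$. This is a Gaussian population satisfying Assumption~\ref{asm:lm}, with $\nu^2=\{1+v(t)\}/2$. In logistic regression, given $(X,\widetilde Y)$, draw $Y$ from the Bernoulli law with mean $\cA'(\widetilde Y)$. Stein's identity gives $\E XY=c_0\E X\widetilde Y$, so $\nu^2=c_0^2\{1+v(t)\}/2\le c_0^2$ and Assumption~\ref{asm:logit} holds.

In both models, for $\theta=(\theta_1,\theta')$,
\begin{equation}\label{eq:Rlow}
R(\theta,\bP)=\mathsf B(\|\theta\|_\Sigma)-c_1(\varsigma\theta_1+{\theta'}\tp\mu')+\varphi(t),\qquad0\le\mathsf B(s)\le c_2s^2,
\end{equation}
where $\varphi(t)=\Phi(\nu^2)-\Phi(0)$ is increasing in $t$. In linear regression, $\mathsf B(s)=s^2$ and $(c_1,c_2)=(\sqrt2,1)$. In logistic regression, $\mathsf B=\mathsf A-\log2$ and $(c_1,c_2)=(c_0/\sqrt2,1/8)$. The gap $\Gamma=\varphi(1)-\varphi(1-2\eta)$ is at most $1/4$ in the first model and at most $3c_0^2/4$ in the second. With \eqref{eq:vgap}, both models satisfy
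\begin{equation}\label{eq:Gamma}
c_0^2\,\eta\,q^{j+1}/16\le\Gamma\le c_1^2/c_2 .
\end{equation}

\subsection{Two Meta-Distributions}

Map the $m+1$ extreme points of $T_m$ on $[-1,1]$ affinely to $t_0,\dots,t_m\in[-1,1-2\eta]$. Let $b_i$ be the Lagrange weights with $P(1)=\sum_ib_iP(t_i)$ for all polynomials $P$ of degree at most $m$. Their signs agree with those of $T_m$ at the nodes, so
\[
\sum_i|b_i|=T_m\Big(\frac{1+\eta}{1-\eta}\Big)\le\Big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)^m\le e^{3m\sqrt\eta}\le\frac1{8\delta}.
\]
Let $\pi_0$ put masses proportional to the positive parts $b_i^+$ at $t_i$. Let $\pi_1$ put masses proportional to the negative parts $b_i^-$ at $t_i$ and to $1$ at the point $1$. The two normalizing constants agree, because $\sum_ib_i=1$. Hence $\pi_0$ and $\pi_1$ have the same first $m$ moments, and $\pi_1(\{1\})\ge8\delta$.

Under $\fM_+$, draw a uniform sign $\varsigma$ and an independent Haar matrix $O$. Draw $t\sim\pi_1$ if $\varsigma=1$, and $t\sim\pi_0$ otherwise. Define $\fM_-$ by exchanging $\pi_0$ and $\pi_1$.

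Under $\fM_+$, evaluate \eqref{eq:Rlow} at $\theta=(\Gamma/(2c_1),0)$. By \eqref{eq:Gamma},
\[
\Ra^\star\le\varphi(1)-\Gamma/2+c_2\Gamma^2/(4c_1^2)\le\varphi(1)-\Gamma/4 .
\]
If $\theta_1\le0$, then $R(\theta,\bP)\ge\varphi(1)$ on the event $\{\varsigma=1,\ t=1,\ {\theta'}\tp\mu'\le0\}$. This event has probability at least $2\delta$, since $O$ and $-O$ have the same law. By this argument and its mirror image,
\begin{equation}\label{eq:sep}
\cE_\delta(\theta)\ge\Gamma/4\quad\text{under $\fM_+$ if $\theta_1\le0$, and under $\fM_-$ if $\theta_1\ge0$.}
\end{equation}

\subsection{A Wishart Lemma}

To show that $\fM_+$ and $\fM_-$ are indistinguishable, we cannot compare each with pure noise, because $\mu'$ is detectable when $n\gg\sqrt p$. We will write the difference of the two data laws as a probability measure convolved with a small signed measure. The next lemma produces that signed measure.

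Let $\mathbb D$ be the set of complex symmetric $n\times n$ matrices $S$ with $\|S\|<1$. For an integer $r>4n$, let $\fm_r$ be the probability measure on $\mathbb D$ with density proportional to $\det(I-S\bar S)^{r/2-n-1}$. We use the classical reproducing formula for weighted Bergman spaces \cite[Chapter XIII]{fk}: every bounded holomorphic function $H$ on $\mathbb D$ satisfies
\begin{equation}\label{eq:hua}
H(S_0)=\int H(S)\det(I-S_0\bar S)^{-r/2}\,d\fm_r(S),\qquad S_0\in\mathbb D .
\end{equation}
Powers of determinants are the holomorphic branches that equal $1$ at the origin. Let $\mathsf W_r$ be the law of $\sum_{i=1}^rz_iz_i\tp$ for independent $z_i\sim\cN(0,I_n)$. The lemma is a form of the Laplace isometry in the same chapter of \cite{fk}, and we derive it from \eqref{eq:hua}.

\begin{lem}\label{lem:wishart}
For bounded holomorphic $H$ on $\mathbb D$, there is $f\in L^2(\mathsf W_r)$ with $\int|f|^2d\mathsf W_r=\int|H|^2d\fm_r$ such that, for all real $\Omega\succeq0$,
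\[
\int e^{-\tr(\Omega G)/2}f(G)\,d\mathsf W_r(G)=\det(I+\Omega)^{-r/2}H\big(\Omega(I+\Omega)^{-1}\big).
\]
\end{lem}

\begin{proof}
For $S\in\mathbb D$ put $\Omega_S=S(I-S)^{-1}$ and $e_S(G)=\det(I-S)^{-r/2}e^{-\tr(\Omega_SG)/2}$. The real part of $I+2\Omega_S$ is $(I-\bar S)^{-1}(I-\bar SS)(I-S)^{-1}\succ0$, so $e_S\in L^2(\mathsf W_r)$. We have $I+\Omega_S+\Omega_{S'}=(I-S)^{-1}(I-SS')(I-S')^{-1}$. The Wishart Laplace transform and analytic continuation therefore give
\[
\int e_Se_{S'}\,d\mathsf W_r=\det(I-SS')^{-r/2}.
\]
Since $\overline{e_S}=e_{\bar S}$, the $L^2$ norm of $e_{\bar S}$ is $\det(I-S\bar S)^{-r/4}$. This is $\fm_r$-integrable because $r>4n$. So $f=\int H(S)e_{\bar S}\,d\fm_r(S)$ is a Bochner integral in $L^2(\mathsf W_r)$.

By \eqref{eq:hua}, $\int e_{S_0}f\,d\mathsf W_r=H(S_0)$. Taking $S_0=\Omega(I+\Omega)^{-1}$ gives the Laplace transform. Multiplying by $\overline{H(S_0)}$ and integrating against $\fm_r$ gives the norm.
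\end{proof}

\subsection{Indistinguishability}

Let $y\in\R^n$ collect the values of $Y'$ in one sample. Let $\mathbf X'$ be the $n\times(p-1)$ matrix of the values of $X'$, and let $G=\mathbf X'{\mathbf X'}\tp$. Write $Q_i$ for the law of $(y,G)$ when $t\sim\pi_i$.

\begin{lem}\label{lem:tv}
For all large $p$, $\TV(Q_0,Q_1)\lesssim p^{-(m+1)\gamma_j/2}$.
\end{lem}

\begin{proof}
The vector $y$ is $\cN(0,I_n)$ and independent of $t$. The event $\|y\|^2>2n$ has probability exponentially small in $n=\lfloor p^a\rfloor$. So it suffices to bound the conditional distance uniformly over $\|y\|^2\le2n$. Put $r=p-1-d$ and $x_0=16\sqrt{n/p}$. For large $p$ we have $r>4n$, $r-2n-2\ge p/2$ and $x_0\le1/2$.

\emph{Step 1: factorization.} Given $(y,t)$, $G$ is the sum of a matrix with law $\mathsf W_r$ and an independent matrix $\sum_{l\le d}z_lz_l\tp$, with independent $z_l\sim\cN(\sqrt{w_l(t)}\,y,\lambda_lI_n)$. Let $\mathsf C$ be the law of the latter matrix at $t=0$, and let $\widehat{\mathsf C}(\Omega)=\int e^{-\tr(\Omega G)/2}d\mathsf C(G)$. For $\Omega\succeq0$,
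\[
\E e^{-z_l\tp\Omega z_l/2}=\det(I+\lambda_l\Omega)^{-1/2}\exp\big\{-\tfrac12w_l(t)\,y\tp\Omega(I+\lambda_l\Omega)^{-1}y\big\}.
\]
With $S=\Omega(I+\Omega)^{-1}$ we have $\Omega(I+\lambda\Omega)^{-1}=\sum_{i\ge0}(1-\lambda)^iS^{i+1}$. By Lemma~\ref{lem:delta},
\[
\E[e^{-\tr(\Omega G)/2}\mid y,t]=\widehat{\mathsf C}(\Omega)\det(I+\Omega)^{-r/2}e^{t\psi(S)},\qquad
\psi(S)=-\frac12\sum_{i\ge j}\alpha_i\,y\tp S^{i+1}y,
\]
where $\alpha_i=\sum_l\Delta_l(1-\lambda_l)^i$. Since $\sum_i|\alpha_i|\le\sum_l|\Delta_l|/\lambda_l\le1$, the function $\psi$ is holomorphic on $\mathbb D$ and $|\psi|\le n$.

Apply Lemma~\ref{lem:wishart} to $H(S)=\int e^{t\psi(S)}d(\pi_1-\pi_0)(t)$. By uniqueness of Laplace transforms, the difference of the two conditional laws of $G$ is the convolution $\mathsf C*(f\,\mathsf W_r)$. As $\mathsf C$ is a probability measure, this difference has total variation norm at most $\int|f|\,d\mathsf W_r\le(\int|H|^2d\fm_r)^{1/2}$. The first $m$ moments of $\pi_0$ and $\pi_1$ agree, so $|H|\le2|\psi|^{m+1}e^{|\psi|}$. It remains to prove
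\begin{equation}\label{eq:goal}
\int|\psi|^{2m+2}e^{2|\psi|}\,d\fm_r\lesssim p^{-(m+1)\gamma_j}.
\end{equation}

\emph{Step 2: concentration of $\fm_r$.} We have $-\log\det(I-S\bar S)=\sum_{i\ge1}\tr(SS^*)^i/i$. Every term is a power of a Schatten norm and is convex. The first term is the squared Frobenius norm. So $\fm_r$ is strongly log-concave in that norm, with parameter $r-2n-2\ge p/2$. Gaussian concentration for such measures \cite{ledoux} states that every real $1$-Lipschitz function $\vartheta$ satisfies
\begin{equation}\label{eq:conc}
\fm_r\big\{|\vartheta-\textstyle\int\vartheta\,d\fm_r|>x\big\}\le2e^{-px^2/4}.
\end{equation}
The measure $\fm_r$ is invariant under multiplication by a complex number of modulus one. So $\operatorname{Re}(u^*Sv)$ has mean zero for unit vectors $u,v\in\mathbb C^n$. The unit sphere has a $1/4$-net of size at most $9^{2n}$, and $\|S\|$ is at most twice the maximum of $\operatorname{Re}(u^*Sv)$ over pairs from the net. Hence
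\[
\fm_r\{\|S\|>x_0\}\le2\cdot9^{4n}e^{-16n}\le2e^{-7n}.
\]
This event contributes at most $2n^{2m+2}e^{-5n}$ to \eqref{eq:goal}, which is smaller than any power of $p$.

\emph{Step 3: the main part.} On the convex set $\{\|S\|\le x_0\}$, the function $\psi$ is Lipschitz with constant
\[
n\sum_{i\ge j}|\alpha_i|(i+1)x_0^i\le\Lambda:=n(j+1)x_0^j .
\]
Let $\Pi$ be the Frobenius projection onto this set. Then $\psi\circ\Pi$ is $\Lambda$-Lipschitz and agrees with $\psi$ on the set. Its mean is zero, because $\Pi$ commutes with unimodular scalars and $\psi$ is a sum of homogeneous polynomials of positive degree.

By \eqref{eq:conc}, the real and imaginary parts of $\psi\circ\Pi$ are sub-Gaussian with squared scale of order
\[
\Lambda^2/p\lesssim n^{j+2}/p^{j+1}\lesssim p^{-\gamma_j}\to0 .
\]
Thus $\int|\psi\circ\Pi|^{4m+4}d\fm_r\lesssim p^{-(2m+2)\gamma_j}$ and $\int e^{4|\psi\circ\Pi|}d\fm_r\lesssim1$. Cauchy--Schwarz gives \eqref{eq:goal}.
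\end{proof}

\subsection{Completion of the Proof}

Since $O$ is Haar distributed, the conditional law of $\mathbf X'$ given $(y,G,t,\varsigma)$ depends only on $G$. In either model, the observed sample is therefore obtained from $(\varsigma,y,G)$ by a randomization that is the same under $\fM_+$ and $\fM_-$. Given $\varsigma$, the two laws of $(y,G)$ are $Q_0$ and $Q_1$ in some order. So the laws of all $K$ samples differ in total variation by at most
\[
K\,\TV(Q_0,Q_1)\lesssim p^{b-(m+1)\gamma_j/2}\to0 .
\]
Every estimator thus satisfies $\Pr_+(\widehat\theta_1\le0)+\Pr_-(\widehat\theta_1\ge0)\ge1-o(1)$. By \eqref{eq:sep}, under one of the two meta-distributions $\cE_\delta(\widehat\theta)\ge\Gamma/4$ with probability at least $1/2-o(1)$. By \eqref{eq:eta} and \eqref{eq:Gamma}, $\Gamma/4\ge c\fr$ with $c$ universal. \qed

\section{Proof of Theorem~\ref{thm:thr}}

\subsection{Impossibility for $n\le p$}

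It suffices to treat $n=p$. A population is indexed by three independent variables. They are a uniform sign $\varsigma$, a vector $z$ uniform on the unit ball of $\R^{p-1}$, and a symmetric scalar $\tau$ with $\log|\tau|$ uniform on $[-2\Lambda,-\Lambda]$. With independent $U\sim\cN(0,I_{p-1})$ and $V\sim\cN(0,1)$, set
\[
X=\tfrac12\,(U,\ z\tp U+\tau V'),\qquad Y=\tfrac12(\varsigma U_1+V).
\]
Under $\fM_+$, let $V'=V$ if $\varsigma=1$, and let $V'$ be an independent $\cN(0,1)$ variable if $\varsigma=-1$. Under $\fM_-$, exchange the two cases. All these populations belong to the stated class.

The WMR is $0$ if $V'=V$ and $1/4$ otherwise. For $\theta=(\theta',\theta_p)$ and the first basis vector $\mathbf e_1$,
\[
4R(\theta,\bP)=\|\theta'+\theta_pz-\varsigma\mathbf e_1\|^2+
\begin{cases}(1-\theta_p\tau)^2,&V'=V,\\ \theta_p^2\tau^2,&\text{otherwise.}\end{cases}
\]
Under $\fM_+$, the choice $\theta=(\mathbf e_1/4,0)$ shows that $4\Ra^\star\le25/16$. If $\theta_1\le0$, then $4R(\theta,\bP)\ge2$ on the event $\{\varsigma=1,\ \theta_pz_1\le0,\ \theta_p\tau\le0\}$, which has probability at least $1/8>\delta$. Hence $\cE_\delta(\theta)\ge7/64>1/10$. The same holds under $\fM_-$ if $\theta_1\ge0$.

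It remains to show that the laws of one sample under $\fM_+$ and $\fM_-$ merge in total variation as $\Lambda\to\infty$. Let $A$ be the $p\times(p-1)$ matrix of the values of $U$, and let $A^+$ be its pseudoinverse. Let $\mathbf y$ and $\mathbf v$ collect the values of $Y$ and $V'$. Let $\mathbf a=\mathbf a(A)$ be a unit vector orthogonal to the columns of $A$. The last column of the design is $\frac12(A\widetilde z+\widetilde\tau\mathbf a)$, where
\[
\widetilde z=z+\tau A^+\mathbf v,\qquad\widetilde\tau=\tau\,\mathbf a\tp\mathbf v .
\]
So the sample is a fixed function of $(A,\mathbf y,\widetilde z,\widetilde\tau)$.

The triple $(A,\mathbf y,\mathbf v)$ is independent of $(z,\tau)$, its law does not depend on $\Lambda$, and $\mathbf a\tp\mathbf v\ne0$ almost surely. Given this triple, the total variation distance between the laws of $(\widetilde z,\widetilde\tau)$ and $(z,\tau)$ is at most
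\[
\sup_{|s|\le e^{-\Lambda}}\TV(z+sA^+\mathbf v,\,z)+\big|\log|\mathbf a\tp\mathbf v|\big|/\Lambda\ \longrightarrow\ 0 .
\]
The law of $(A,\mathbf y,z,\tau)$ is the same under $\fM_+$ and $\fM_-$. Bounded convergence now proves the claim for one sample, and hence for any fixed number $K$ of samples. Thus $\Pr_+(\widehat\theta_1\le0)+\Pr_-(\widehat\theta_1\ge0)\ge1-o(1)$ as $\Lambda\to\infty$, which gives (a). \qed

\subsection{Consistency for $n\ge p+1$}

We may assume that $1/\epsilon$ is an integer, and it suffices to prove the bound $5\epsilon$. Keep $p+1$ observations from each sample. Let $\sigma^2\in[0,1]$ be the WMR, $Q$ the least-squares residual sum of squares, and $A_\theta$ the empirical risk of $\theta$. Given the population,
\[
Q\sim\sigma^2\chi_1^2,\qquad A_\theta\sim R^\dagger(\theta,\bP)\,\chi^2_{p+1}/(p+1).
\]

Let $h_0,\dots,h_{1/\epsilon}$ be a continuous partition of unity on $[0,1]$, with $h_i(x)=0$ for $|x-i\epsilon|\ge\epsilon$. Since $\E Q^k=(2k-1)!!\,\sigma^{2k}$, every polynomial in $\sigma^2$ has an unbiased estimate that is a polynomial in $Q$. Weierstrass' theorem and truncation at a large value of $Q$ give bounded functions $f_i$, not depending on $p$, with
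\[
\sum_i|\E f_i(Q)-h_i(\sigma^2)|\le\delta/4\qquad\text{for all }\sigma^2\in[0,1].
\]
Let $\chi(x)=\min\{1,x_+/\epsilon\}$. For $\rho\in\{0,\epsilon,\dots,1+3\epsilon\}$, define
\[
H(\theta,\rho,\bP)=\sum_ih_i(\sigma^2)\,\chi\{R^\dagger(\theta,\bP)-\rho-i\epsilon\}\in[0,1].
\]
It equals $0$ if $R(\theta,\bP)\le\rho-\epsilon$, and it equals $1$ if $R(\theta,\bP)\ge\rho+2\epsilon$. Let $\widehat H(\theta,\rho)$ be the average of $\sum_if_i(Q)\chi(A_\theta-\rho-i\epsilon)$ over the $K$ samples.

For $x\in[0,5]$, the function $\chi(\cdot-x)$ is $\epsilon^{-1}$-Lipschitz and constant on $[6,\infty)$. Hence $\E|\chi(A_\theta-x)-\chi(R^\dagger(\theta,\bP)-x)|\to0$, uniformly in $\theta$, $\bP$ and $x$. As the $f_i$ are bounded, $\widehat H$ estimates $\E_\fM H$ with bias at most $\delta/4+o(1)$.

The sets $\{A_\theta>x\}$ are defined by one quadratic inequality in the $p+1$ parameters $(\theta,x)$, so they form a class of VC dimension $O(p)$ \cite{gj}. Each $\chi(A_\theta-x)$ is an average of indicators of such sets. The VC bound and the contraction inequality \cite{vw} show that the expected uniform deviation of $\widehat H$ from its mean is $O(\sqrt{p/K})\to0$. So, with probability tending to one uniformly in $\fM$,
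\[
\sup_{\theta,\rho}|\widehat H(\theta,\rho)-\E_\fM H(\theta,\rho,\bP)|\le\delta/2 .
\]

Let $\widehat\rho$ be the smallest level at which some rational vector $\theta$ has $\widehat H(\theta,\rho)\le\delta/2$, and let $\widehat\theta$ be the first such vector in a fixed enumeration. Set $\widehat\theta=0$ if there is no such level. The function $\Ra$ is continuous and $\Ra^\star\le1$. So some rational $\theta$ has $\Ra(\theta)\le\Ra^\star+\epsilon$, and for this $\theta$ the function $H$ vanishes at a level in $[\Ra^\star+2\epsilon,\Ra^\star+3\epsilon]$. On the event above, it follows that $\widehat\rho\le\Ra^\star+3\epsilon$ and
\[
\fM\{R(\widehat\theta,\bP)\ge\widehat\rho+2\epsilon\}\le\E_\fM H(\widehat\theta,\widehat\rho,\bP)\le\delta .
\]
Hence $\cE_\delta(\widehat\theta)\le5\epsilon$. \qed

\end{document}
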